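# Sharp rates for convex inversion in incompressible elasticity from one displacement field with unknown boundary conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately the shear modulus of a three-dimensional incompressible body can be recovered at a point from one displacement field with noise of size $\delta$, when neither the pressure nor the boundary conditions are known. The modulus has Hölder regularity $s>7/2$ and is known on a calibration region, and the configuration is near a smooth reference. The point must be accessible from the calibration region, a geometric condition that holds for an open dense set of loads. For both $L^2$ noise and white noise, the optimal error is $(\delta^2\log(1/\delta))^{s/(2s+5)}$ if the principal strains are distinct. It is $\delta^{2s/(2s+5+k/(k+1))}$ if two of them agree to order $k\ge1$ along the principal line of the third. Uniform uniaxial compression gives the worst case, $k=\infty$. Convex programs attain these rates, and no method improves them even when the boundary displacement is known. At points of invertible strain, we also find the sharp rate uniformly in the incompressible limit.

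Keywords: elasticity imaging, saddle point problems, convex inversion, unknown boundary conditions, conditional stability, minimax rates

## 1. Introduction

Let $\Omega\subset\mathbb R^3$ be a bounded smooth domain occupied by an isotropic elastic body with shear modulus $\mu$, and let $\varepsilon\geq0$ be the reciprocal of its constant first Lamé parameter. Without body forces, the displacement $u$ and the pressure $p$ satisfy the saddle point system

$$\operatorname{div}(2\mu e(u)+pI)=0,\qquad \operatorname{div}u=\varepsilon p, \tag{1.1}$$

where $e(u)=\frac12(\nabla u+\nabla u^\top)$. The body is incompressible when $\varepsilon=0$. In elasticity imaging, a noisy version of $u$ is recorded in a region $\omega\Subset\Omega$, and $\mu$ is sought.

Jadamba, Khan, Richards and Sama [1] approach this problem through convex modified output least-squares functionals for nearly incompressible bodies. They prove that, along a subsequence, minimizers converge to a minimizer of the incompressible problem, and they image a phantom from a single compression. Their method needs boundary conditions and data in the energy space. They point out that the boundary conditions are unknown in practice, and they suggest smoothing the data. This leaves a basic question open: how accurately can one such experiment determine $\mu$, and how much accuracy is lost to incompressibility and to the unknown boundary conditions?

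The difficulty comes from the pressure. Eliminating it leaves an equation for $\mu$ with principal symbol $\xi\times e(u)\xi$, which vanishes in the principal directions of strain. Barbone and Bamber [2] studied the resulting hyperbolic equation in the plane and its nonuniqueness. Uniqueness for one or several fields is examined further in [3, 4]. Ammari, Waters and Zhang [5] obtain three-dimensional stability, modulo a finite-dimensional kernel, by assuming that two fields together give an elliptic system; see also [6]. Chibli, Genet and Imperiale [7] study stability for the time-harmonic nearly incompressible problem. When the first Lamé parameter is finite and known, the problem is of first order and one field can suffice [8, 9]. Statistical rates for the scalar analogue are studied in [10, 11]. We know of no earlier matching upper and lower bounds for one field with unknown pressure.

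We prove such bounds, locally around any smooth configuration, at points that are accessible from a region where $\mu$ is known. For $\mu\in C^s$, $s>7/2$, and $\varepsilon=0$, they read as follows.

| Principal strains at the point | Optimal error |
|---|---|
| All distinct | $(\delta^2\log(1/\delta))^{s/(2s+5)}$ |
| Two agree to order $k$ along the principal line of the third | $\delta^{2s/(2s+5+k/(k+1))}$ |
| Two coincide along that line | $\delta^{s/(s+3)}$ |

No fixed number of experiments can give an error of smaller order than $\delta^{2s/(2s+5)}$. Thus one field with distinct principal strains is optimal up to a logarithmic factor, which cannot be removed, while uniaxial compression loses a power of $\delta$. At accessible points, ignorance of the boundary conditions affects only the constant.

Several ingredients have precedents. The hyperbolic viewpoint goes back to [2], and our functional is of equation error type, as in [12]. Averaging along integral curves is a familiar device for degenerate vector fields [13]. For white noise we use the optimal recovery principle of Donoho [14] with a bias correction as in [15], which is related to optimized virtual fields [16]. The main new step is the pointwise inequality of theorem 4.3, together with the perturbations that show it is sharp.

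Section 2 states the main theorem. Sections 3 and 4 prove the stability estimates, section 5 analyzes the convex estimators, and section 6 proves the lower bounds. Section 7 verifies the hypotheses in examples and for generic loads, and section 8 discusses limitations.

## 2. Identification by a very weak residual

Fix a smooth domain $\omega\Subset\Omega$, a nonempty connected open set $G\subset\omega$, and a noninteger $s>7/2$. The reference configuration consists of a positive $\mu_0\in C^\infty(\overline\Omega)$ and a solution $(u_0,p_0)\in H^1(\Omega)^3\times L^2(\Omega)$ of (1.1) with $\mu=\mu_0$, $\varepsilon=0$ and $\int_\Omega p_0=0$. Its strain $E_0=e(u_0)$ is smooth in $\Omega$. For a large constant $M$, the feasible set is

$$\mathcal A=\{(\mu,p):\ \|\mu\|_{C^s(\overline\omega)}\le M,\ \|p\|_{C^s(\overline\omega)}\le M,\ \mu\ge 1/M,\ \mu=\mu_0\text{ on }G\}.$$

For open $D\subset\omega$, put $\mathcal W(D)=H^2_0(D)^3\times H^1_0(D)$. Given $z\in L^2(\omega)^3$ and $w=(v,\pi)\in\mathcal W(\omega)$, define

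$$\langle\mathcal R(\mu,p,z),w\rangle=\int_\omega p\,(\operatorname{div}v-\varepsilon\pi)-\int_\omega z\cdot\big(\operatorname{div}(2\mu e(v))+\nabla\pi\big).$$

Then $\mathcal R(\mu,p,u)=0$ whenever (1.1) holds in $\omega$. We consider the problem

$$\min_{(\mu,p)\in\mathcal A}\ \|\mathcal R(\mu,p,z)\|^2_{\mathcal W(\omega)^*}. \tag{2.1}$$

The objective is a continuous convex quadratic on $C^1\times C^0$, and $\mathcal A$ is convex and compact there, so minimizers exist. Problem (2.1) uses no boundary conditions and no derivatives of the data.

**Definition 2.1.** Let $\Sigma$ be relatively closed in $\omega$. A unit vector $n$ is an *exterior normal* at $x\in\Sigma$ if the open ball $B(x+rn,r)$ misses $\Sigma$ for some $r>0$. We call $\Sigma$ *shear-free* if every exterior normal at every $x\in\Sigma$ is an eigenvector of $E_0(x)$. A point is *accessible* if it lies in no shear-free set disjoint from $G$.

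For a set with smooth boundary, shear-free means that the reference stress exerts no tangential traction on that boundary.

Let $x_0\in\omega\setminus\overline G$ be accessible. Then $E_0(x_0)\neq0$, since otherwise $\{x_0\}$ would be shear-free. Being trace-free, $E_0$ has a simple eigenvalue $\lambda_3$ near $x_0$. Let $X$ be its unit eigenvector field, let $\gamma$ be the integral curve of $X$ with $\gamma(0)=x_0$, and let $\lambda_1,\lambda_2$ be the other eigenvalues.

**Definition 2.2.** The point $x_0$ has *order* $k\in\{0,1,2,\dots\}$ if $|\lambda_1-\lambda_2|(\gamma(t))\asymp|t|^k$ near $t=0$. It has order $\infty$ if this function vanishes identically near $0$.

Order $0$ means that the three eigenvalues are distinct. The only case left without an order is a flat zero that is not identically zero, and this cannot occur for analytic $E_0$.

For $0<\tau\le1$ and $0\le\varepsilon\le1$, set

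$$\Lambda_k(\tau)=\min\{\tau^{-k/(k+1)},1/\varepsilon\}\quad(1\le k\le\infty),\qquad \Lambda_0(\tau)=1+\log\Lambda_\infty(\tau),$$

where $k/(k+1)=1$ for $k=\infty$. These functions are nonincreasing, and $1\le\Lambda_k(\tau)\le1/\tau$. For $0<\delta\le1$, define $h=h(\delta,\varepsilon)$ by

$$h^{2s+5}=\delta^2\Lambda_k(h). \tag{2.2}$$

For small $\delta$ and $\varepsilon$, this gives

$$h^s\asymp\begin{cases}\big(\delta^2\log\frac1{\delta+\varepsilon}\big)^{s/(2s+5)},&k=0,\\[1mm] \min\big\{\delta^{2s/(2s+5+k/(k+1))},\ (\delta^2/\varepsilon)^{s/(2s+5)}\big\},&1\le k\le\infty.\end{cases}$$

Let $\mathcal U$ be the set of solutions $(\mu,u,p)$ of (1.1) in $\omega$ such that

$$(\mu,p)\in\mathcal A,\qquad\|u\|_{C^{s+1}(\overline\omega)}\le M,\qquad\|e(u)-E_0\|_{L^\infty(\omega)}\le M(h+\varepsilon).$$

The radius of this neighborhood is much larger than $h^s$. Finally, fix $\varphi_G\in C_c^\infty(G)$ with integral one, and write $\bar q=\int q\varphi_G$.

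The following is the main result.

**Theorem 2.3.** *Let $x_0\in\omega\setminus\overline G$ be accessible and of order $k\in\{0,1,\dots,\infty\}$, and let $M$ be sufficiently large. There are $c,C,\delta_0>0$ such that the following statements hold for $0<\delta\le\delta_0$ and $0\le\varepsilon\le\delta_0$, where only $\varepsilon=0$ is allowed if $\det E_0(x_0)=0$.*

*(i) If $(\mu,u,p)\in\mathcal U$ and $\|z-u\|_{L^2(\omega)}\le\delta$, then every minimizer $(\hat\mu,\hat p)$ of (2.1) satisfies*

$$|\hat\mu(x_0)-\mu(x_0)|+|q(x_0)-\bar q|\le Ch^s,\qquad q=\hat p-p.$$

*(ii) Suppose that one observes $\mathbb Y=u+\delta\mathbb W$, where $\mathbb W$ is Gaussian white noise on $L^2(\omega)^3$. There is an estimator $\hat\mu$, defined by three convex minimizations, such that*

$$\sup_{\mathcal U}\ \mathbb E\,|\hat\mu-\mu(x_0)|^2\le Ch^{2s}.$$

*(iii) There are two solutions $(\mu_i,u_i,p_i)$ of (1.1) in $\Omega$, whose restrictions belong to $\mathcal U$, such that*

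$$u_1=u_2=u_0\ \text{on }\partial\Omega,\qquad\|u_1-u_2\|_{L^2(\Omega)}\le\delta,\qquad|\mu_1(x_0)-\mu_2(x_0)|\ge ch^s.$$

*Consequently, in either noise model, every method has worst-case error at least a constant times $h^s$, even with data on all of $\Omega$ and known boundary displacement.*

**Remark 2.4.** Neither estimator uses $k$. The proof shows that (i) and (ii), with the formula for $k=\infty$, hold at every accessible point whatever its order, under the same restriction on $\varepsilon$.

**Remark 2.5.** A high-order kernel of width $h$ recovers $e(u)(x_0)$ from $z$ with error $O(h^s+h^{-5/2}\delta)=O(h^s)$. Hence (i) also recovers the stress at $x_0$, up to one constant pressure. In this sense the method identifies the traction on the boundary of any subregion of $\omega$, at the accessible points of that boundary.

Below, $\|\cdot\|$ is the $L^2$ norm. Constants in $\lesssim$ may depend on the reference configuration, the sets, $x_0$, $s$ and $M$, but never on $\delta$, $\varepsilon$, $h$ or $\tau$.

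## 3. Propagation of stability from the calibration region

Write $\|\cdot\|_{-j,D}$ for the norm of the dual of $H^j_0(D)$. Let $\mathcal E(\eta)$ be the set of fields $E=e(u)$ with $\|u\|_{C^{s+1}(\overline\omega)}\le M$ and $\|E-E_0\|_{L^\infty(\omega)}\le\eta$. No equation is imposed on $u$ here. For $m,q\in L^2(\omega)$, put

$$P_E(m,q)=\operatorname{div}(mE+qI).$$

**Lemma 3.1.** *Let $B\Subset\omega$ be an open ball, and suppose that its inner normal $n$ at $x_*\in\partial B$ is not an eigenvector of $E_0(x_*)$. For every neighborhood $W\subset\omega$ of $x_*$, there are a neighborhood $V$ of $x_*$, an open set $V'\Subset B$, and $\eta>0$ such that*

$$\|(m,q)\|_{-2,V}\lesssim\|P_E(m,q)\|_{-2,W}+\|(m,q)\|_{-2,V'}\qquad\text{for all }E\in\mathcal E(\eta).$$

**Proof.** Take $x_*=0$ and $t=n\cdot x$. For a pair of functions $a=(a_1,a_2)$, set $v[a]=a_1En+a_2n$. Then

$$\big(E:\nabla v[a],\ \operatorname{div}v[a]\big)=\sum_{j=1}^3A_j\partial_ja+A_0a=:\mathcal La,\qquad A_j=\begin{pmatrix}(E^2n)_j&(En)_j\\(En)_j&n_j\end{pmatrix}.$$

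The matrices $A_1,A_2,A_3$ are bounded in $C^3$, and $A_0$ is bounded in $C^2$. The matrix $A(n)=\sum n_jA_j$ is the Gram matrix of $En$ and $n$. For small $\eta$, it is uniformly positive definite near $0$. Thus $\mathcal L$ is symmetric hyperbolic there, with time variable $t$ and uniformly bounded propagation speed.

For any $c_0$ and all small $t_1>0$, the truncated cone $\{t_1\le t\le2t_1,\ |x|\le c_0t\}$ is a compact subset of $B$. We can therefore choose $t_1$, and then a much smaller ball $V$ about $0$, with two properties. The forward region of influence of $V$ up to time $2t_1$ is compactly contained in $W$, and its part with $t\geq t_1$ is compactly contained in some $V'\Subset B$.

Given $\varphi\in C_c^\infty(V)^2$, solve $\mathcal La=\varphi$ with zero data in the past. The energy estimates [17] for $a$ and its derivatives of order at most two give $\|a\|_{H^2(\{t<2t_1\})}\lesssim\|\varphi\|_{H^2}$. Let $\chi(t)$ equal one for $t\le t_1$ and vanish for $t\geq 3t_1/2$. Since $\mathcal L(\chi a)=\varphi+\chi'A(n)a$,

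$$\int(m,q)\cdot\varphi=-\langle P_E(m,q),v[\chi a]\rangle-\int(m,q)\cdot\chi'A(n)a.$$

The two test functions on the right are supported in $W$ and $V'$, respectively, and have $H^2$ norms $\lesssim\|\varphi\|_{H^2}$. $\square$

**Proposition 3.2.** *If $x_0$ is accessible, there are $\eta>0$ and open sets $V\subset\omega_1\Subset\omega_2\Subset\omega$, with $x_0\in V$ and $\operatorname{supp}\varphi_G\subset\omega_1$, such that*

$$\|(m,q)\|_{-2,V}\lesssim\|P_E(m,q)\|_{-2,\omega_1},\qquad\|(m,q)\|_{-2,\omega_2}\lesssim\|P_E(m,q)\|_{-2,\omega} \tag{3.1}$$

*whenever $E\in\mathcal E(\eta)$, $m=0$ on $G$, and $\bar q=0$.*

**Proof.** For open $D$ with $G\subset D\subset\omega$, let $O(D)$ consist of the points of $D$ having a neighborhood $V$ on which

$$\|(m,q)\|_{-2,V}\lesssim\|P_E(m,q)\|_{-2,W}$$

holds for some $W\Subset D$, some $\eta>0$, and all $E,m,q$ as in the statement. This set is open. By a partition of unity, such an estimate holds on every $V\Subset O(D)$.

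We have $G\subset O(D)$. Indeed, $P_E(m,q)=\nabla q$ on $G$. On any smooth domain $G'\Subset G$ containing $\operatorname{supp}\varphi_G$, Bogovskii's right inverse of the divergence [18, section III.3] gives $\|q\|_{-1,G'}\lesssim\|\nabla q\|_{-2,G'}$.

Put $\Sigma(D)=\omega\setminus O(D)$. By lemma 3.1, every exterior normal of $\Sigma(D)$ at a point of $D$ is an eigenvector, since otherwise that point would belong to $O(D)$. In particular, $\Sigma(\omega)$ is shear-free.

Now take $D=O(\omega)$. An exterior normal of $\Sigma(D)$ at a point outside $D$ is also an exterior normal of the smaller set $\Sigma(\omega)$. Hence $\Sigma(D)$ is shear-free as well. It misses $G$, so $x_0\in O(D)$. This gives the first estimate with $\omega_1\Subset O(\omega)$, enlarged if necessary. The second holds for any $\omega_2$ with $\omega_1\Subset\omega_2\Subset O(\omega)$. $\square$

## 4. A sharp pointwise estimate

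Put $x_0=0$ and choose axes $\mathbf e_1,\mathbf e_2,\mathbf e_3$ with $X(0)=\mathbf e_3$. Complete $X$ to a smooth orthonormal frame $f_1,f_2,X$ with $f_j(0)=\mathbf e_j$. Near $0$,

$$\begin{aligned}E_0&=\bar\lambda I+(\lambda_3-\bar\lambda)X\otimes X+S,\\ S&=\alpha_1(f_1\otimes f_1-f_2\otimes f_2)+\alpha_2(f_1\otimes f_2+f_2\otimes f_1),\end{aligned} \tag{4.1}$$

where $\bar\lambda$ and $\alpha=(\alpha_1,\alpha_2)$ are smooth and $|\lambda_1-\lambda_2|=2|\alpha|$. If $k<\infty$, we rotate $f_1,f_2$ and the first two axes through a constant angle so that

$$\alpha(\gamma(t))=t^k\big((\alpha_*,0)+o(1)\big),\qquad\alpha_*>0. \tag{4.2}$$

Choose $B_{2r_0}\Subset V$ so small that each frame vector stays within $1/8$ of its value at $0$. If $\det E_0(0)\ne0$, we also require $E_0$ to be invertible on the closed ball. We extend the fields in (4.1), and any $E\in\mathcal E(\eta)$, from $B_{r_0}$ to $\mathbb R^3$ by composing with $x\mapsto\chi_1(x)x$. Here $\chi_1\in C_c^\infty(B_{2r_0})$, $0\le\chi_1\le1$, and $\chi_1=1$ on $B_{r_0}$. This preserves all pointwise algebraic relations.

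The three cones $\Gamma_i=\{|\xi_i|>|\xi|/2\}$ cover $\mathbb R^3\setminus\{0\}$. For $a\in C_c^\infty(\mathbb R^3)$ and a Lipschitz function $\ell$, Schur's test gives Friedrichs' commutator bounds on $L^2$:

$$\tau^{-1}\|[a(\tau D),\ell]\|+\|[a(\tau D),\ell]\partial_j\|+\|\partial_j[a(\tau D),\ell]\|\le C_a\operatorname{Lip}\ell. \tag{4.3}$$

Let $\mathcal CF=\sum_j\mathbf e_j\times E_0\nabla\partial_jF$. This is the operator associated with the polynomial $\xi\times E_0\xi$. The first lemma divides it by a factor that is elliptic on one cone.

**Lemma 4.1.** *Let $K\subset\Gamma_i$ be compact, and let $Z$ be a bounded Lipschitz vector field. Suppose that wherever $Z\neq0$ there are vectors $Y,\beta$, with $|Y-\mathbf e_i|\le1/4$ and $\beta$ uniformly bounded, such that*

$$(Y\cdot\xi)(Z\cdot\xi)=\beta\cdot(\xi\times E_0\xi)\qquad\text{for all }\xi. \tag{4.4}$$

*Then every $F\in L^2$ with Fourier support in $\tau^{-1}K$ satisfies*

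$$\|Z\cdot\nabla F\|\lesssim N_F:=\|F\|+\tau\|\mathcal CF\|.$$

**Proof.** Put $U=Z\cdot\nabla F$, and take $Y=\mathbf e_i$, $\beta=0$ where $Z=0$. By (4.4), $Y\cdot\nabla U=\beta\cdot\mathcal CF+O(|\nabla F|)$ almost everywhere. Hence

$$\|\partial_iU\|\le\tfrac14\|\nabla U\|+CN_F/\tau.$$

Choose $b\in C_c^\infty(\Gamma_i)$ equal to one on $K$, and put $U'=b(\tau D)U$. Since $U-U'=[Z,b(\tau D)]\cdot\nabla F$, estimate (4.3) gives

$$\|U-U'\|+\tau\|\nabla(U-U')\|\lesssim\tau\|\nabla F\|\lesssim N_F.$$

It follows that

$$\tfrac12\|\nabla U'\|\le\|\partial_iU'\|\le\tfrac14\|\nabla U'\|+CN_F/\tau.$$

Therefore $\|U'\|\lesssim\tau\|\nabla U'\|\lesssim N_F$. $\square$

The second lemma converts control along two vector fields into a bound on small balls.

**Lemma 4.2.** *Let $Z_0,Z$ be bounded Lipschitz vector fields with $Z_0(0)\ne0$, and let $\sigma$ be the integral curve of $Z_0$ from $0$. Suppose either that*

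$$Z(\sigma(t))=t^j(\zeta+o(1))\quad\text{as }t\downarrow0,$$

*with $j\geq0$ an integer and $\zeta,Z_0(0)$ linearly independent, or that $Z=0$, in which case put $j=\infty$. There is $L_0\in(0,1)$ such that, for $0<\tau\le1$, $0<L\le L_0$ and smooth $F\in H^1(\mathbb R^3)$,*

$$\tau^{-3}\int_{B_\tau}|F|\lesssim\tau^{-1}I^{1/2}\big(\|Z_0\cdot\nabla F\|+\|Z\cdot\nabla F\|+L^{-1}\|F\|\big),$$

*where $I=\int_0^L\min\{1,\tau t^{-j-1}\}\,dt$, and $I=L$ if $j=\infty$.*

**Proof.** For $0\le\theta\le1$, let $\Phi_t^\theta$ be the flow of $Z_0+\theta Z$, and put $y(t,\theta)=\Phi^\theta_t(0)$.

Suppose first that $j<\infty$. Gronwall's inequality gives $y(t,\theta)-\sigma(t)=O(t^{j+1})$. Thus $Z(y(t,\theta))=t^j(\zeta+o(1))$, uniformly in $\theta$. The difference $d=y(t,\theta)-y(t,\theta')$ satisfies $\dot d=(\theta-\theta')Z(y(t,\theta))+O(|d|)$. Consequently, as $t,t'\to0$,

$$\begin{aligned}y(t,\theta)-y(t,\theta')&=(\theta-\theta')t^{j+1}\big(\zeta/(j+1)+o(1)\big),\\ y(t,\theta')-y(t',\theta')&=(t-t')\big(Z_0(0)+\theta'Z(0)+o(1)\big).\end{aligned}$$

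Since $Z(0)\in\{0,\zeta\}$, the two leading vectors are uniformly independent. For small $L_0$ and $t,t'\in[0,L_0]$, we obtain

$$|y(t,\theta)-y(t',\theta')|\gtrsim|t-t'|+t^{j+1}|\theta-\theta'|. \tag{4.5}$$

For $j=\infty$ the same bound holds without its last term.

Put $H=|Z_0\cdot\nabla F|+|Z\cdot\nabla F|+|F|/L$. The fundamental theorem of calculus gives $|F(x)|\le\int_0^LH(\Phi_t^\theta x)\,dt$. The flows are uniformly bi-Lipschitz, so integration in $x$ and $\theta$ yields

$$\tau^{-3}\int_{B_\tau}|F|\lesssim\int H\kappa,\qquad\kappa=\tau^{-3}\int_0^L\!\!\int_0^1\mathbf 1_{B(y(t,\theta),C\tau)}\,d\theta\,dt.$$

By (4.5), two of these balls can meet only if $|t-t'|\lesssim\tau$ and $|\theta-\theta'|\lesssim\min\{1,\tau t^{-j-1}\}$. Hence $\|\kappa\|^2\lesssim\tau^{-3}\cdot\tau I$, and the Cauchy–Schwarz inequality finishes the proof. $\square$

**Theorem 4.3.** *Let $x_0$ and $k$ be as in theorem 2.3. Let $h>0$ and $\varepsilon\ge0$ be sufficiently small, with $\varepsilon=0$ if $\det E_0(x_0)=0$. If $E\in\mathcal E(2M(h+\varepsilon))$, $m,q\in C^s(\overline\omega)$, and $m=0$ on $G$, then*

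$$|m(x_0)|+|q(x_0)-\bar q|\lesssim h^s\|(m,q)\|_{C^s}+h^{-5/2}\Lambda_k(h)^{1/2}N, \tag{4.6}$$

*where $N=\|P_E(m,q)\|_{-2,\omega_1}+\varepsilon\|q\|_{-1,\omega_1}$.*

**Proof.** Since $\varepsilon|\bar q|\lesssim N$, we may assume $\bar q=0$.

*Step 1: reduction to $L^2$.* Take $\chi\in C_c^\infty(B_{r_0})$ with $\chi(0)=1$. By (3.1), the functions $\chi m$, $\chi q$ and $E\nabla(\chi m)+\nabla(\chi q)$ have $H^{-2}(\mathbb R^3)$ norms $\lesssim N$. Put $(\phi,\psi)=(1-\Delta)^{-1}(\chi m,\chi q)$. Then

$$(1-\Delta)(E\nabla\phi+\nabla\psi)=E\nabla(\chi m)+\nabla(\chi q)-2\sum_j\partial_j(\partial_jE\,\nabla\phi)+(\Delta E)\nabla\phi.$$

As $E$ is bounded in $C^3$, the last two terms have $H^{-2}$ norms $\lesssim\|\phi\|$. Thus

$$\|\phi\|+\|\psi\|+\|E\nabla\phi+\nabla\psi\|\lesssim N.$$

Also $\varepsilon\|\nabla\psi\|\lesssim N$. If $\varepsilon>0$, then $E$ is uniformly invertible, and so $\varepsilon\|\nabla\phi\|\lesssim N$.

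*Step 2: frequency localization.* Fix $a\in C_c^\infty(\Gamma_i)$. For $h\le\tau\le1$, put $(\phi_\tau,\psi_\tau)=a(\tau D)(\phi,\psi)$. Step 1 gives

$$\|\phi_\tau\|+\|\psi_\tau\|\lesssim\min\{1,\tau/\varepsilon\}N. \tag{4.7}$$

Hence $\|(E-E_0)\nabla\phi_\tau\|\lesssim(h+\varepsilon)\tau^{-1}\|\phi_\tau\|\lesssim N$. Together with step 1 and (4.3), this gives

$$\|E_0\nabla\phi_\tau+\nabla\psi_\tau\|\lesssim N. \tag{4.8}$$

Apply (4.8) with $\xi_ja(\xi)$ in place of $a$, take the cross product with $\mathbf e_j$, and sum over $j$. The terms containing $\psi$ cancel, leaving $\tau\|\mathcal C\phi_\tau\|\lesssim N$.

*Step 3: two controlled directions in each cone.* Where $\alpha_1>0$, put $\vartheta=\frac12\arctan(\alpha_2/\alpha_1)$ and

$$n_1=f_1\cos\vartheta+f_2\sin\vartheta,\qquad n_2=-f_1\sin\vartheta+f_2\cos\vartheta.$$

These are eigenvectors of $E_0$ with eigenvalues $\bar\lambda+|\alpha|$ and $\bar\lambda-|\alpha|$. Choose $\chi_2\in C_c^\infty((-1/8,1/8))$ with $\chi_2(0)=1$. If $k<\infty$, define

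$$Z_l=|\alpha|\,\chi_2(\vartheta)\,n_l\quad\text{where }\alpha_1>0,\qquad Z_l=0\quad\text{elsewhere},\qquad l=1,2.$$

The coefficients of $Z_l$ in the frame are homogeneous of degree one in $\alpha$ and smooth for $\alpha\neq0$. Thus $Z_l$ is Lipschitz. Where these fields are nonzero, $|n_l-\mathbf e_l|\le1/4$. By (4.2),

$$Z_l(\gamma(t))=t^k(\alpha_*\mathbf e_l+o(1))\quad\text{as }t\downarrow0.$$

If $k=\infty$, put $Z_1=Z_2=0$.

For an eigenvector $Y$ with $E_0Y=\lambda Y$ and any vector $y$, the Binet–Cauchy identity reads

$$(Y\cdot\xi)\big((E_0-\lambda I)y\cdot\xi\big)=(Y\times y)\cdot(\xi\times E_0\xi).$$

Since $\lambda_3$ is simple, $f_l=(E_0-\lambda_3I)y$ with $y$ bounded. Taking $Y=X$, $n_2$ and $n_1$ in turn shows that the products

$$(X\cdot\xi)(f_l\cdot\xi),\qquad(n_2\cdot\xi)(Z_1\cdot\xi),\qquad(n_1\cdot\xi)(Z_2\cdot\xi)$$

all have the form (4.4) with bounded $\beta$. By lemma 4.1, $\|Z\cdot\nabla\phi_\tau\|\lesssim N$ for both members $Z$ of the pair

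$$(X,Z_2)\ \text{ if }i=1,\qquad(X,Z_1)\ \text{ if }i=2,\qquad(f_1,f_2)\ \text{ if }i=3.$$

In each case $E_0Z$ is a combination of the pair with bounded coefficients. Hence (4.8) also gives $\|Z\cdot\nabla\psi_\tau\|\lesssim N$.

*Step 4: averaging.* Apply lemma 4.2 to these pairs, with $j=k$ for $i=1,2$ and $j=0$ for $i=3$. Take $L=L_0\min\{1,\tau/\varepsilon\}$. Direct integration gives $I\lesssim\tau\Lambda_j(\tau)$, and $\Lambda_0\lesssim\Lambda_k$. Using (4.7), we obtain

$$\tau^{-3}\int_{B_\tau}(|\phi_\tau|+|\psi_\tau|)\lesssim\tau^{-1/2}\Lambda_k(\tau)^{1/2}N. \tag{4.9}$$

*Step 5: summation.* Decompose $\chi m$ into a low-frequency part and Littlewood–Paley pieces $b(\tau D)(\chi m)$, with $\tau\le1$ dyadic. The low-frequency part is $O(N)$ at $0$. The pieces with $\tau<h$ contribute $O(h^s\|m\|_{C^s})$.

Choose $\rho\in C_c^\infty(B_1)$ whose Fourier transform has no zeros on $\operatorname{supp}b$. A partition of unity subordinate to the cones writes

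$$b(\tau D)(\chi m)=\tau^{-2}(\tau^2+|\tau D|^2)b(\tau D)\phi$$

as a sum of six terms $c\,\tau^{-2}\hat\rho(\tau D)a(\tau D)\phi$. Here $c\in\{1,\tau^2\}$, and $a$ belongs to a fixed finite list of symbols as in step 2. The kernel of $\hat\rho(\tau D)$ is $O(\tau^{-3})$ and is supported in $B_\tau$. For $\tau\ge h$, estimate (4.9) therefore bounds the value at $0$ by $C\tau^{-5/2}\Lambda_k(h)^{1/2}N$. Summing over $\tau\geq h$ proves the estimate for $m$. The same argument applies to $q$. $\square$

## 5. Convergence rates for the convex estimators

The difference

$$\mathcal T_z(m,q)=\mathcal R(\mu+m,p+q,z)-\mathcal R(\mu,p,z)$$

is linear in $(m,q)$ and independent of $(\mu,p)$. For $z\in C^{s+1}(\overline\omega)^3$, integration by parts gives

$$\|\mathcal T_z(m,q)\|_{\mathcal W(D)^*}\asymp\|P_{e(z)}(2m,q)\|_{-2,D}+\varepsilon\|q\|_{-1,D}. \tag{5.1}$$

For all $z,z'\in L^2(\omega)^3$, we also have

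$$\|\mathcal T_z(m,q)-\mathcal T_{z'}(m,q)\|_{\mathcal W(D)^*}\lesssim\|m\|_{C^1(D)}\|z-z'\|. \tag{5.2}$$

**Proof of theorem 2.3(i).** The residual is Lipschitz in $z\in L^2$, uniformly on $\mathcal A$, and $\mathcal R(\mu,p,u)=0$. By minimality, in the norm of $\mathcal W(\omega)^*$,

$$\|\mathcal T_u(\hat\mu-\mu,\hat p-p)\|=\|\mathcal R(\hat\mu,\hat p,u)\|\le\|\mathcal R(\mu,p,z)\|+C\|z-u\|\lesssim\|z-u\|. \tag{5.3}$$

Now apply (5.1) and theorem 4.3. By (2.2), $h^{-5/2}\Lambda_k(h)^{1/2}\delta=h^s$. $\square$

For white noise, inserting smoothed data into (i) does not give the sharp rate. We use the resulting minimizer as a pilot and correct it once.

**Proof of theorem 2.3(ii).** Adding and subtracting an independent white noise of size $\delta$ produces independent observations $\mathbb Y_1,\mathbb Y_2$ of $u$, each with noise level $\sqrt2\delta$. Put

$$h_0=\delta^{2/(2s+5)}\le h,\qquad\delta_1=h_0^{s+1}=\delta h_0^{-3/2}.$$

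Let $\Pi$ be the $L^2(\omega)$ projection onto piecewise polynomials of degree at most $s+1$ on a cubic grid of side $h_0$. The estimator is defined by three minimizations.

1. Let $\tilde u$ be the point of $\{\|u'\|_{C^{s+1}(\overline\omega)}\le M\}$ nearest to $\Pi\mathbb Y_1$ in $L^2$.
2. Let $(\tilde\mu,\tilde p)$ be the minimizer of (2.1), with $z=\tilde u$, that has least $L^2$ norm.
3. Let $\hat w$ minimize $b(w)^2+\delta^2\|w\|_{\mathcal W}^2$ over $\mathcal W(\omega_1)$, where

$$b(w)=\sup_{(m,q)\in\mathcal B}\big(m(x_0)-\langle\mathcal T_{\tilde u}(m,q),w\rangle\big),$$

$$\mathcal B=\{(m,q):\ \|m\|_{C^s},\|q\|_{C^s}\le2M,\ \ m|_G=0,\ \ \|m\|_{C^1(\omega_1)}\le h_0^{3/2}\}.$$

The set $\mathcal B$ is convex and symmetric, so $b$ is convex and nonnegative. Define $\hat\mu$ by truncating

$$\tilde\mu(x_0)-\langle\mathcal R(\tilde\mu,\tilde p,\mathbb Y_2),\hat w\rangle \tag{5.4}$$

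to $[0,M]$. This makes sense because $\mathbb Y_2$ is paired with an $L^2$ function that is independent of it.

The rank of $\Pi$ is $O(h_0^{-3})$, and $\|\Pi u-u\|\lesssim\delta_1$. The chi-squared tail bound gives $\|\tilde u-u\|\lesssim\delta_1$ outside an event of probability at most $\exp(-h_0^{-3})$. That event contributes $O(h^{2s})$ to the risk because of the truncation. We condition on $\mathbb Y_1$ outside it.

The interpolation inequality

$$\|\nabla v\|_{L^\infty(\omega)}\lesssim\tau^{-5/2}\|v\|_{L^2(\omega)}+\tau^s\|v\|_{C^{s+1}(\overline\omega)}, \tag{5.5}$$

with $\tau=h_0$, gives $\|e(\tilde u-u)\|_\infty\lesssim h_0^{s-3/2}$. Hence $e(\tilde u)\in\mathcal E(2M(h+\varepsilon))$ for small $\delta$. By theorem 4.3 and (5.1),

$$m(x_0)\le Ch^s+C(h^s/\delta)\|\mathcal T_{\tilde u}(m,q)\|_{\mathcal W(\omega_1)^*}\qquad\text{on }\mathcal B.$$

The ball of radius $Ch^s/\delta$ in $\mathcal W(\omega_1)$ is weakly compact. The minimax theorem therefore provides a $w$ in this ball with $b(w)\le Ch^s$. By the choice of $\hat w$,

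$$b(\hat w)+\delta\|\hat w\|_{\mathcal W}\lesssim h^s. \tag{5.6}$$

Next put $(m_*,q_*)=(\mu-\tilde\mu,p-\tilde p)$. By (5.3) and the second estimate in (3.1), $\|m_*\|_{-2,\omega_2}\lesssim\delta_1$. Mollification with a high-order kernel of small width $\tau$ gives

$$\|m_*\|_{C^1(\omega_1)}\lesssim\tau^{s-1}+\tau^{-9/2}\delta_1.$$

Optimizing in $\tau$ bounds this by $Ch_0^{(s^2-1)/(s+7/2)}$. The exponent exceeds $3/2$ because $s>7/2$. Thus $(m_*,q_*)\in\mathcal B$ for small $\delta$.

Since $\mathcal R(\tilde\mu,\tilde p,u)=-\mathcal T_u(m_*,q_*)$, the error of (5.4) equals

$$\big[\langle\mathcal T_{\tilde u}(m_*,q_*),\hat w\rangle-m_*(x_0)\big]+\langle(\mathcal T_u-\mathcal T_{\tilde u})(m_*,q_*),\hat w\rangle+\Xi,$$

where $\Xi$ is a centered Gaussian variable with standard deviation $\lesssim\delta\|\hat w\|_{\mathcal W}$. The first term is at most $b(\hat w)$ in absolute value. By (5.2), the second is $\lesssim h_0^{3/2}\delta_1\|\hat w\|_{\mathcal W}=\delta\|\hat w\|_{\mathcal W}$. The assertion follows from (5.6). $\square$

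## 6. Optimality of the rates

We first record estimates for the direct problem that are uniform in $\varepsilon\in[0,1]$. Let $\mu$ range over a bounded subset of $C^s(\overline\Omega)$ with a positive lower bound. For $\int_\Omega d=0$, the problem

$$\operatorname{div}(2\mu e(v)+\pi I)=f,\qquad\operatorname{div}v-\varepsilon\pi=d,\qquad v|_{\partial\Omega}=0,\qquad\int_\Omega\pi=0 \tag{6.1}$$

has a unique solution, and $\|v\|_{H^1}+\|\pi\|\lesssim\|f\|_{H^{-1}}+\|d\|$. This is the standard estimate for saddle point problems with a penalty term [19, section III.4]. Expanding the equations gives

$$\Delta v+\nabla\big((\varepsilon+\mu^{-1})\pi\big)=H,\qquad\Delta\big((2\varepsilon+\mu^{-1})\pi+d\big)=\operatorname{div}H, \tag{6.2}$$

where $H=f/\mu-\nabla d-2e(v)\nabla\log\mu+\pi\nabla\mu^{-1}$.

Apply interior estimates for the Laplacian to the second equation and then to the first. Each such step gains one derivative for $(\nabla v,\pi)$, uniformly in $\varepsilon$. For $\omega\Subset\omega'\Subset\Omega$, we obtain

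$$\|v\|_{H^2(\omega)}+\|\pi\|_{H^1(\omega)}\lesssim\|f\|\qquad\text{if }d=0, \tag{6.3}$$

$$\|v\|_{C^{s+1}(\overline\omega)}+\|\pi\|_{C^s(\overline\omega)}\lesssim\|f\|_{C^{s-1}(\omega')}+\|d\|_{C^s(\omega')}+\|f\|_{H^{-1}}+\|d\|. \tag{6.4}$$

The perturbations that are hardest to see are thin discs when $k=0$ and thin needles when $k\ge1$.

**Lemma 6.1.** *For small $h$, there are smooth $m,q$, supported in a fixed compact subset of $\omega\setminus\overline G$, such that $m(x_0)=1$, $\|m\|_{C^s}\lesssim h^{-s}$, and*

$$\|P_{E_0}(m,q)\|_{H^{-2}(\mathbb R^3)}+\varepsilon\|(m,q)\|_{H^{-1}(\mathbb R^3)}\lesssim h^{5/2}\Lambda_k(h)^{-1/2}. \tag{6.5}$$

**Proof.** Choose $g=g_0''$ with $g_0\in C_c^\infty((-1,1))$ and $g(0)=1$. If $F$ is the product of $g(x_l/h)$ and a function of the other two variables, integration by parts gives

$$\|F\|_{H^{-j}}\lesssim h^j\|F\|,\qquad j=1,2. \tag{6.6}$$

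For $j=1$, this also holds with the profile $tg(t)=(tg_0'-g_0)'$.

*The case $k=0$.* Use the coordinates of section 4 and write $x'=(x_1,x_2)$. Put $T=\min\{h^{-1/2},1/\varepsilon\}$, and let $n\geq1$ be the largest integer with $2^n\le2T$. Then $n\asymp\Lambda_0(h)$. Let $\chi$ be a smooth function supported in the unit disc and equal to one on the disc of radius $1/2$. Set

$$\ell(x')=\frac1n\sum_{j=1}^n\chi\Big(\frac{x'}{2^jh}\Big),\qquad m=g(x_3/h)\,\ell(x'),\qquad q=-\lambda_3(0)m.$$

The gradients of the summands have disjoint supports, so $\|\nabla\ell\|_{L^2(\mathbb R^2)}\lesssim n^{-1/2}$. Moreover, $\|m\|\lesssim h^{3/2}T/n$, $\|m\|_{C^s}\lesssim h^{-s}$, and $|x|\lesssim hT\le h^{1/2}$ on the support.

Write $E_0=E_0(0)+\sum_lx_lE^l$ with smooth $E^l$. The divergence of $mE_0(0)+qI$ involves only $\partial_1m$ and $\partial_2m$. By (6.6), its $H^{-2}$ norm is $\lesssim h^{5/2}n^{-1/2}$. The remaining terms in (6.5) are bounded by a constant times

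$$\sum_l\|x_lm\|_{H^{-1}}+\varepsilon\|m\|_{H^{-1}}\lesssim h(hT+\varepsilon)\|m\|\lesssim h^{5/2}(hT^2+\varepsilon T)/n\lesssim h^{5/2}/n.$$

*The case $k\ge1$.* Choose smooth coordinates $y$ centered at $x_0$ in which $X\cdot\nabla=\partial_{y_3}$. Sobolev norms of functions with fixed compact support are equivalent in the two coordinate systems. Put $R=r_1h\Lambda_k(h)\in[r_1h,r_1]$, with $r_1>0$ small and fixed, and set

$$m=g(y_1/h)\,g(y_2/h)\,g(y_3/R),\qquad q=-\bar\lambda m.$$

Then $\|m\|\asymp hR^{1/2}$ and $\|m\|_{C^s}\lesssim h^{-s}$. By (4.1),

$$mE_0+qI=m(\lambda_3-\bar\lambda)X\otimes X+mS.$$

The divergence of the first term is a combination of $m$ and $\partial_{y_3}m$ with smooth coefficients. Its $H^{-2}$ norm is therefore $\lesssim h^2R^{-1}\|m\|$.

For the second term, write $S=S(0,0,y_3)+y_1S^1+y_2S^2$ with smooth $S^1,S^2$. By (6.6), $\|mS\|_{H^{-1}}\lesssim h(R^k+h)\|m\|$, where $R^k$ is replaced by $0$ if $k=\infty$. Finally, $\varepsilon\|(m,q)\|_{H^{-1}}\lesssim\varepsilon h\|m\|$.

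Our choice of $R$ makes each of $R^k$, $h$ and $\varepsilon$ at most $h/R$. The sum of all terms is thus $\lesssim h^3R^{-1/2}$, which is (6.5). $\square$

**Proof of theorem 2.3(iii).** Put $\mu_1=\mu_0$. Let $(u_1-u_0,p_1-p_0)$ solve (6.1) with this modulus, $f=0$ and $d=\varepsilon p_0$. Then $(\mu_1,u_1,p_1)$ solves (1.1), and (6.4) gives

$$\|u_1-u_0\|_{C^{s+1}(\overline\omega)}+\|p_1-p_0\|_{C^s(\overline\omega)}\le C_0\varepsilon, \tag{6.7}$$

with $C_0$ independent of $M$. We take $M\ge C_0$ so large that the reference configuration satisfies the a priori bounds with $M/2$ in place of $M$.

Take $m,q$ from lemma 6.1 and put $\mu_2=\mu_0+ch^sm$, with $c>0$ small. Let $(v,\pi)$ solve (6.1) with

$$\mu=\mu_2,\qquad f=-2ch^s\operatorname{div}(m\,e(u_1)),\qquad d=0.$$

Then $(\mu_2,u_2,p_2)=(\mu_2,u_1+v,p_1+\pi)$ solves (1.1). By (6.4), $\|v\|_{C^{s+1}(\overline\omega)}+\|\pi\|_{C^s(\overline\omega)}\lesssim c$.

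Let $(v',\pi')$ solve (6.1) with modulus $\mu_2$, $f=v$ and $d=0$. The symmetry of the system and the relation $\operatorname{div}v'=\varepsilon\pi'$ give

$$\|v\|^2=2ch^s\int m\,e(u_1):\nabla v'=2ch^s\int\Big[(mE_0+qI):\nabla v'+m\,e(u_1-u_0):\nabla v'-\varepsilon q\pi'\Big].$$

By (6.3), (6.5) and (6.7),

$$\|v\|_{L^2(\Omega)}\lesssim c\,h^{s+5/2}\Lambda_k(h)^{-1/2}=c\,\delta.$$

Inequality (5.5) with $\tau=h$ then gives $\|e(v)\|_{L^\infty(\omega)}\lesssim ch^s$. For small $c$ and $\delta_0$, both solutions belong to $\mathcal U$ and have the stated properties.

In the deterministic model, $z=u_1$ is admissible data for both solutions. In the white noise model, the two laws have Kullback–Leibler divergence $\|v\|^2/(2\delta^2)\le1/2$. Le Cam's two-point bound [20, chapter 2] gives the last assertion. $\square$

**Remark 6.2.** Taking $m=\prod_{l=1}^3g(x_l/h_0)$ and $q=0$ in the same argument gives the lower bound $ch_0^s=c\,\delta^{2s/(2s+5)}$. This perturbation does not depend on the strain, so the bound holds for any fixed finite family of loads.

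## 7. Verification of the hypotheses

### 7.1. Explicit examples

Suppose that $\omega\setminus G$ is compact, so that the unknown tissue is surrounded by known tissue. If some $\varphi\in C^2(\omega)$ satisfies

$$\nabla\varphi\times E_0\nabla\varphi\ne0\quad\text{on }\omega\setminus G, \tag{7.1}$$

then every point is accessible. Indeed, $\varphi$ would attain a maximum on any nonempty shear-free set disjoint from $G$, and $\nabla\varphi/|\nabla\varphi|$ would be an exterior normal there. A linear $\varphi$ satisfies (7.1) whenever $E_0$ is uniformly close enough to a nonzero constant trace-free matrix.

Every order occurs in this setting. Take $x_0=0$, $\mu_0=1$, $p_0=0$ and

$$u_0=\nabla(x_1^2+x_2^2-2x_3^2+\eta Y_k),$$

where $Y_k=(x_1^2-x_2^2)(x_3^k+O(x_1^2+x_2^2))$ is a homogeneous harmonic polynomial of degree $k+2$. The third axis is a principal line, and the gap along it is $4|\eta||x_3|^k$. For small $\eta\neq0$, the origin is accessible, has order $k$, and has invertible strain. For $\eta=0$ the deformation is uniform uniaxial compression, and every point has order $\infty$.

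More generally, suppose that the configuration is invariant under rotation through $2\pi/n$ about an axis, with $n\ge3$. On that axis $E_0$ commutes with the rotation, so two eigenvalues coincide and the axis is a principal direction. Every accessible point on the axis then has order $\infty$, whatever the contrast. An idealized version of the phantom in [1], a square block with a central inclusion under axial compression, has this symmetry, although its discontinuous modulus lies outside our hypotheses.

### 7.2. Generic loads

**Proposition 7.1.** *Fix any positive $\mu_0\in C^\infty(\overline\Omega)$, any $G$, and $x_0\in\omega\setminus\overline G$. For an open dense set of flux-free boundary displacements in $H^{1/2}(\partial\Omega)^3$, the point $x_0$ is accessible, has order $0$, and satisfies $\det E_0(x_0)\neq0$.*

**Proof.** Where the eigenvalues of $E_0$ are distinct, choose local unit eigenvector fields $X_i$ and put $H_i=X_i\cdot[X_{i+1},X_{i+2}]$, with indices modulo $3$. Call such a point *regular* if $(H_i,X_{i+1}\cdot\nabla H_i)\ne(0,0)$ there for every $i$. Regular points form an open set.

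We use the following theorem of Bony [21, section 8.5]: the smooth functions of $(x,\xi)$, $\xi\ne0$, that vanish on all nonzero multiples of the exterior normals of a closed set are closed under Poisson brackets.

Suppose that a shear-free set $\Sigma$ has exterior normal $\pm X_i(x)$ at a regular point $x$. On nearby normals, $X_{i+1}\cdot\xi$ and $X_{i+2}\cdot\xi$ vanish. After localization by a cutoff, Bony's theorem shows that $H_i$ vanishes on these normals, and then that $X_{i+1}\cdot\nabla H_i$ does too. This contradicts regularity. Points with exterior normals are dense in $\omega\cap\partial\Sigma$, so $\partial\Sigma$ contains no regular point.

It therefore suffices that a fixed smooth arc $\Gamma\subset\omega$ from $G$ to $x_0$ consist of regular points and that $\det E_0(x_0)\neq0$. By interior estimates, these are open conditions on the load. We show that they are dense.

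Let $\mathcal J_x$ be the space of jets at $x$, of order three in $v$ and two in $\pi$, of solutions $(v,\pi)$ of (1.1) with $\mu=\mu_0$ and $\varepsilon=0$. By (6.2), these solutions satisfy $|\Delta(v,\pi)|\lesssim|\nabla(v,\pi)|+|\pi|$. They therefore have the unique continuation property [22], and hence the Runge approximation property [23]. Since $\mathcal J_x$ is finite-dimensional, solutions near $x$ and solutions in $\Omega$ give the same space of jets.

Let $\mathcal P$ be the space of polynomial solutions, of the same degrees, of the system frozen at $x$. Count the degree of $\pi$ with a shift of one. The leading term of each element of $\mathcal J_x$ lies in $\mathcal P$, and these leading terms span a space of dimension $\dim\mathcal J_x$. Conversely, rescale a small ball about $x$ to unit size and solve the Dirichlet problems with data and pressure means taken from $\mathcal P$. The resulting jets are close to those of the polynomials, so $\dim\mathcal J_x\ge\dim\mathcal P$. Thus the dimensions agree, and every homogeneous element of $\mathcal P$ is a leading term. By compactness, one finite-dimensional space $\mathcal V$ of solutions in $\Omega$ realizes $\mathcal J_x$ for all $x\in\Gamma$.

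In particular, $\mathcal V$ realizes the leading terms $(\nabla\varphi,0)$ for homogeneous harmonic $\varphi$ of degrees two, three and four. Degree two varies $E_0(x)$ arbitrarily among trace-free symmetric matrices. At a point with distinct eigenvalues, in principal axes centered there,

$$H_3=\frac{\partial_1(E_0)_{23}}{\lambda_2-\lambda_3}-\frac{\partial_2(E_0)_{13}}{\lambda_1-\lambda_3}.$$

The choice $\varphi=x_1x_2x_3$ changes $H_3(x)$ at the nonzero rate $(\lambda_2-\lambda_3)^{-1}-(\lambda_1-\lambda_3)^{-1}$. The choice $\varphi=x_2x_3(6x_1^2-x_2^2-x_3^2)$ fixes $H_3(x)$ and changes $X_1\cdot\nabla H_3(x)$ at twelve times that rate. The other indices are treated in the same way.

Matrices with a repeated eigenvalue have codimension at least two. Consequently, the pairs $(x,v)\in\Gamma\times\mathcal V$ for which $x$ is not regular for $u_0+v$ lie in countably many submanifolds of codimension at least two. Their projection to $\mathcal V$ has measure zero. So does the set where $\det e(u_0+v)(x_0)=0$, and density follows. $\square$

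## 8. Concluding remarks

At accessible points of a smooth configuration, the accuracy of single-field elasticity imaging is determined by how the principal strains separate. A convex method attains this accuracy without boundary conditions. For $k\geq1$, compressibility improves the order of the error only when $\varepsilon$ exceeds $h^{k/(k+1)}$. Separating the three principal strains, for instance by confining a sample unequally in the two lateral directions, improves the exponent even at $\varepsilon=0$.

The theorem is pointwise and local, and its constants depend on the point and on the reference configuration. We have shown that accessibility is sufficient, but not that it is necessary. Discontinuous moduli, the range $s\le7/2$, and finite element versions of the estimators are not treated here.
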